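# How Many Hypotheses Does Robust Fitting Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much is lost by testing fewer hypotheses? Enqvist, Ask, Kahl and Åström minimize a $k$-step loss over $n$ measurements and $d$ parameters by scoring $O(k^dn^d)$ hypotheses. We show that this number cannot be lowered, even on random data, by any method that computes its hypotheses from subsets of bounded size chosen in advance. We assume a smooth identifiable model, independent measurements with isotropic unimodal noise, and an unknown coordinate frame. The loss is the outlier count, or an approximation of the truncated $L_2$-norm by $k=o(\sqrt n)$ steps of equal height.

In this setting we also find the price of a smaller budget. With $N$ hypotheses, where $(nk)^{d/3}\le N\le (nk)^d$, the least attainable excess over the optimum is of order $\sqrt{nk}\,N^{-1/(2d)}$ steps, up to one step. For the outlier count, trying every minimal sample loses $O(1)$ inliers in line fitting, $\Theta(n^{1/6})$ in triangulation and stitching, and $\Theta(n^{1/4})$ for homographies. These orders hold in probability.

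## 1 Introduction

Many robust estimators solve small subproblems and keep the solution that scores best on all the data. RANSAC does so with minimal samples. Enqvist et al. [1] showed that, under a regularity condition, the same pattern gives a global optimum if the hypotheses are the KKT points of subproblems with at most $d$ residuals. For a loss with $k$ steps there are $O(k^dn^d)$ such subproblems.

They also compared the optimum with the best result available to RANSAC. In their triangulation experiment the difference never exceeded two inliers, although a constructed example loses half of them. One might therefore hope that, on ordinary noisy data, far fewer subproblems would suffice, perhaps with a better solver.

We prove that this fails for the random model of Section 2 and all non-adaptive methods with subproblems of bounded size. Both $n^d$ and, for $k=o(\sqrt n)$ equal steps, $k^d$ are necessary. The loss caused by a smaller budget is determined up to constant factors; see Table 1.

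| Problem | Parameters $d$ | Minimal sample $m$ | Inliers lost using all minimal samples | Hypotheses needed for the optimum |
|---|---|---|---|---|
| Line fitting | 2 | 2 | $O(1)$ | $\Omega(n^2)$ |
| Rigid 2D registration | 3 | 2 | $\Theta(n^{1/6})$ | $\Omega(n^3)$ |
| Triangulation | 3 | 2 | $\Theta(n^{1/6})$ | $\Omega(n^3)$ |
| Stitching | 3 | 2 | $\Theta(n^{1/6})$ | $\Omega(n^3)$ |
| Homography | 8 | 4 | $\Theta(n^{1/4})$ | $\Omega(n^8)$ |

**Table 1.** Results for the outlier count in the model of Section 2. The last column refers to any fixed positive probability of success.

### 1.1 Related Work

It is well known that an outlier-free sample in RANSAC [2] need not recover all inliers. This motivates local optimization [3], whose dependence on the hypothesis budget is studied experimentally in [4]. Exact enumeration methods are given in [1, 5, 6].

Consensus maximization is NP-hard and W[1]-hard in the dimension [7]. For least median of squares, nearly tight lower bounds in fixed dimension follow from a conjecture on affine degeneracy [8]. Those results concern arbitrary algorithms and worst-case inputs. Ours concern a restricted class of algorithms, but they are unconditional and hold for typical inputs.

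On the probabilistic side, Kim and Pollard [9] describe the optimum of a counting criterion at the scale $n^{-1/3}$. We need all scales down to $1/n$. The closest analogue of our trade-off is Ritter's theorem that $N$ non-adaptive evaluations find the maximum value of a Brownian path with error of order $N^{-1/2}$ [10]. Molchan's persistence exponents [11] suggest the corresponding power for Brownian fields.

Caponnetto and Rakhlin [12] show that sets of almost-minimizers of an empirical risk shrink. We prove the quantitative form that we need by a perturbation which preserves the minimizer. This idea is adapted from Ta-Shma's proof of the isolation lemma [13].

## 2 Problem Formulation

A measurement is a pair $z=(u,y)$, where $u$ is, for example, a camera or a source point. The observation $y$ lies in $Y$, which is $\mathbb R^q$ or the unit sphere in $\mathbb R^3$. A parameter $\theta\in D$ predicts a point $F(u,\theta)\in Y$, and the residual is
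$$r(z,\theta)=\|y-F(u,\theta)\|.$$
We put $r=\infty$ where $F$ is undefined. Fix $\epsilon>0$, with $\epsilon\le1$ on the sphere. The problem is to minimize
$$L(\theta)=\sum_{i=1}^n\ell(r(z_i,\theta)),\qquad \ell(r)=\#\{j\in\{1,\dots,k\}:r>\epsilon\sqrt{j/k}\}.\tag{1}$$
For $k=1$ this counts outliers. In general, $\ell(r)$ is within 1 of $k\min(r^2/\epsilon^2,1)$.

The measurements are independent with a common law $P$. The variable $u$ has compact support $U$, and given $u$, the observation has density
$$\varphi\big(\|y-F(u,\theta_0)\|^2\big),$$
where $\varphi$ is smooth and positive on $[0,\infty)$ and $\varphi'<0$. This includes a narrow Gaussian for the inliers mixed, in any fixed proportion, with a wide one for the outliers.

A method must not be allowed to have $\theta_0$ built in, so we hide the coordinate frame. We take $D$ to be a $d$-dimensional Lie group acting on the measurements, with
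$$r(\gamma z,\gamma\theta)=r(z,\theta).$$
The method receives $\gamma z_1,\dots,\gamma z_n$, where $\gamma$ is drawn independently from left Haar measure on a compact neighbourhood $\Gamma$ of the identity. For solvers that commute with changes of frame, this step has no effect.

An *$(N,s)$-scheme* consists of index sets $I_1,\dots,I_N$ of size at most $s$ and measurable solvers $h_1,\dots,h_N$ with values in $D$. These may be random, but they are independent of the data and of $\gamma$. In the original frame the hypotheses are $H_j=\gamma^{-1}h_j((\gamma z_i)_{i\in I_j})$. We study
$$\operatorname{gap}=\min_jL(H_j)-\min_{\theta\in D}L(\theta).$$
A solver with several outputs is listed once for each. Thus Algorithm 1 of [1] is an $(O(k^dn^d),d)$-scheme whenever its subproblems have a bounded number of KKT points.

*Example 1 (Line fitting).* With vertical residuals, $D=\mathbb R^2$ and $F(u,\theta)=\theta_1u+\theta_2$. The action is $\gamma(u,y)=(u,y+\gamma_1u+\gamma_2)$.

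*Example 2 (Rigid registration).* Here $D=SE(2)$, $F(u,\theta)=\theta u$ and $\gamma(u,y)=(u,\gamma y)$.

## 3 Main Result

We will show that all nearly optimal parameters lie in one small ball, which a hypothesis computed from a few measurements is unlikely to hit. Throughout, $c$ and $C$ are positive constants that may depend on the model and on $s$, but not on $n,k,N$ or the scheme.

### 3.1 Main Theorem

**Condition 1.**

(a) *$F$ is semi-algebraic, and smooth near $U\times\{\theta_0\}$.*

(b) *There are distinct $u_1,\dots,u_m\in U$ whose Jacobians $J_i=\partial_\theta F(u_i,\theta_0)$, when stacked, have rank $d$. For all $u_i'\in U$ close to $u_i$, the convergence $F(u_i',\theta_t)\to F(u_i',\theta_0)$ for $i=1,\dots,m$ implies $\theta_t\to\theta_0$.*

(c) *There is a finite measure $\bar P$ such that the law $\gamma P$ of $\gamma z$ satisfies $\gamma P\le\bar P$ for all $\gamma\in\Gamma$.*

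Both examples satisfy this with $m=2$ if $U$ contains two points. For (c), the conditional density of the transformed observation is bounded by the integrable function
$$\varphi\big(\max(\|y\|-C,0)^2\big).\tag{2}$$

**Theorem 1.** *Under Condition 1, every $(N,s)$-scheme satisfies, for all $g\ge0$,*
$$\Pr(\operatorname{gap}\le g)\le C\left(\frac{N(g+1)^{2d}}{(nk)^d}\right)^{1/(8d+1)}+\frac{Ck(g+\sqrt n)}{n}.\tag{3}$$
*In particular, if $k=o(\sqrt n)$, finding an optimum with probability bounded away from zero requires $N=\Omega(k^dn^d)$.*

The proof needs four lemmas and the following form of the VC inequality [14]. Take $\nu$ independent points from any law $P'$ and a class of sets of VC dimension $v$. If $\Delta=\sup_A|\#A-\nu P'(A)|$, where $\#A$ counts the points in $A$, then
$$\mathbb E\Delta\le C\sqrt{v\nu},\qquad \Pr(\Delta>\mathbb E\Delta+t\sqrt\nu)\le e^{-2t^2}.\tag{4}$$
Put $\psi(z,\theta)=\min(r(z,\theta)^2/\epsilon^2,2)$. For a fixed function $a$, consider the sets $\{z:\psi(z,\theta)-a(z)\in J\}$, with $\theta\in D$ and $J$ an interval. Their VC dimension is bounded independently of $a$, since the family is semi-algebraic when $a(z)$ is treated as an extra coordinate [15]. All classes below have this form, possibly intersected with a fixed set.

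### 3.2 Reduction to One Threshold

Choose a chart with $\theta_0=0$, and let $V$ be a sufficiently small closed ball about $0$. For $\theta,\theta'\in V$, the distance $\delta=\|F(u,\theta)-F(u,\theta')\|$ satisfies
$$\delta\le C|\theta-\theta'|\le1\quad\text{for all }u\in U,\qquad \Pr(\delta\ge c|\theta-\theta'|)\ge c.\tag{5}$$
Indeed, each unit vector $v$ has $\|J_iv\|\ge c$ for some $i$, and the Jacobian is close to $J_i$ for $\theta\in V$ and $u$ near $u_i$.

We also record a geometric estimate. Let $p,p'\in Y$ be at distance $\delta\in(0,1]$. Let $W(p,p')$ consist of those $y$ with $\epsilon/2\le\|y-p\|\le\epsilon$ whose direction from $p$ makes an angle of at least $3\pi/4$ with that of $p'$. On the sphere, directions are taken in the tangent plane. For $y\in W(p,p')$,
$$\|y-p'\|^2-\|y-p\|^2=\delta^2+2(p-y)^T(p'-p)\ge\epsilon\delta/2.\tag{6}$$
On the sphere this holds because the tangential parts of both chords keep at least $\sqrt3/2$ of their lengths, while the normal parts contribute at least $-\delta^2/2$. The part of $W(p,p')$ on which $\|y-p\|^2$ lies in a subinterval of $[\epsilon^2/4,\epsilon^2]$ of length $\tau$ has volume at least $c\tau$.

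**Lemma 1.** *Let $\lambda(\theta)=\mathbb E\,\ell(r(z,\theta))$. Then $\lambda(\theta)-\lambda(0)$ is at least $ck|\theta|^2$ on $V$ and at least $ck$ outside $V$. The second derivatives of $\lambda$ on $V$ are bounded by $Ck$.*

*Proof.* Fix $u$ and put $p=F(u,0)$, $p'=F(u,\theta)$ and $\delta=\|p-p'\|$. By reflection in the bisector of $p$ and $p'$, moving a ball of radius $t$ from $p$ to $p'$ lowers its probability by
$$\int_{\|y-p\|\le t<\|y-p'\|}\big[\varphi(\|y-p\|^2)-\varphi(\|y-p'\|^2)\big]\,dy\ \ge\ 0.$$
Suppose $\epsilon^2/2\le t^2\le\epsilon^2$, as holds for at least half of the thresholds. For $\delta\le\min(\epsilon,1)$, restrict to the $y\in W(p,p')$ with $t^2-\epsilon\delta/4\le\|y-p\|^2\le t^2$. By (6) they lie in the domain of integration, and both their volume and the integrand are at least $c\delta$. For larger $\delta$ the integral is at least $c$, since it is positive and continuous and, in $\mathbb R^q$, has a positive limit as $\delta\to\infty$. Hence
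$$\lambda(\theta)-\lambda(0)\ge ck\,\mathbb E\min(\delta^2,1),$$
where $\delta=\infty$ if $p'$ is undefined. Now (5) gives the bound on $V$.

If the expectation tended to zero along a sequence outside $V$, then along a subsequence $\delta\to0$ for almost every $u$. This contradicts Condition 1(b).

Finally, the probability of each of the $k$ balls has uniformly bounded second derivatives in its centre. To see this, move the ball by translations or rotations and differentiate the density under the integral. □

The function $\psi(z,\cdot)$ is $\Lambda$-Lipschitz on $V$, for a constant $\Lambda$. Fix $0<\rho\le1$, smaller than the radius of $V$, with $\Lambda\rho\le1/4$.

**Lemma 2.** *With probability at least $1-Ck(g+\sqrt n)/n$, every $\theta\in D$ with $L(\theta)\le L(0)+g$ lies in $V$ and satisfies $|\theta|<\rho/(2k)$.*

*Proof.* Let $h\ge\rho/(2k)$ and consider $\theta\in V$ with $h\le|\theta|\le2h$. The integer $f_\theta(z)=\ell(r(z,\theta))-\ell(r(z,0))$ has absolute value at most $2\Lambda kh+1\le Ckh$. Write it as a signed sum of the indicators of $\{f_\theta\ge i\}$ and $\{f_\theta\le-i\}$, for $1\le i\le Ckh$. By (4), the largest deviation of $L(\theta)-L(0)$ from its mean has expectation at most $Ckh\sqrt n$.

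That mean is at least $cnkh^2$. By Markov's inequality, some such $\theta$ has $L(\theta)\le L(0)+g$ with probability at most
$$C(g+kh\sqrt n)/(nkh^2).$$
Sum over $h=2^i\rho/(2k)$, $i\ge0$. Outside $V$, the same argument with $2k$ indicators gives $C(g+k\sqrt n)/(nk)$. □

On this small region each measurement crosses at most one threshold. Write $\theta=\rho x/k$, with $x$ in the closed unit ball $\mathbb B$. Let $j(z)$ be an element of $\{1,\dots,k\}$ nearest to $k\psi(z,0)$, and define
$$e(z,x)=k\psi(z,\rho x/k)-j(z),\qquad M(x)=\#\{i:e(z_i,x)>0\}.$$
The function $e(z,\cdot)$ is $\tfrac14$-Lipschitz, and all other thresholds are at least $\tfrac12$ away from $k\psi(z,0)$. Thus $L(\rho x/k)-M(x)$ is constant on $\mathbb B$.

**Lemma 3.** *For $x,x'\in\mathbb B$ and $R>0$,*
$$P(|e(z,x)|\le R)\le CR,\tag{7}$$
$$P\big(-R\le e(z,x)\le0<e(z,x')\big)\ge cR\quad\text{if }R\le|x-x'|.\tag{8}$$

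*Proof.* For (7) we may assume $R\le1/2$. The density of $r^2/\epsilon^2$ at $t\le2$ is at most $Ct^{-1/2}$. So the probability is at most
$$C\sum_{j=1}^k\frac Rk\Big(\frac{j-1/2}{k}\Big)^{-1/2}\le CR.$$

For (8), let $p,p'$ be the predictions at $x,x'$. By (5), $\|p-p'\|\ge cR/k$ with probability at least $c$. In that case, for $y\in W(p,p')$, passing from $x$ to $x'$ increases $kr^2/\epsilon^2$ by at least $2\beta R$. This follows from (6), and we may take the constant $\beta>0$ to be at most $1/10$.

Suppose also that $k\|y-p\|^2/\epsilon^2\in[j-\beta R,j]$ for an integer $j\in[k/2,k]$. Since $\beta R+1/4<1/2$, we have $j(z)=j$, and the event in (8) occurs. There are at least $k/2$ such disjoint pieces of $W(p,p')$. Each has volume at least $cR/k$, and the density on them is at least $c$. □

### 3.3 Locating the Near-Optimal Solutions

Since $M$ is lower semicontinuous, it has a lexicographically first minimizer $\hat x$ on $\mathbb B$. Let
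$$\Omega(g)=\{x\in\mathbb B:M(x)\le M(\hat x)+g\},$$
and let $B(x,R)$ denote an open ball.

For $R\ge1/n$, fix a maximal $R$-separated subset of $\mathbb B$. For each point $b$ of this net, put
$$T_b=\{z:|e(z,b)|\le2R\},\qquad S_b=\frac{1}{\sqrt{nR}}\sup_A\big|\#(A\cap T_b)-nP(A\cap T_b)\big|.$$
Here $A$ ranges over the sets $\{z:e(z,x)\in J\}$, with $x\in\mathbb B$ and $J$ any interval. Let $\hat b$ be a net point nearest to $\hat x$, so that $|\hat b-\hat x|\le R$, and put $\hat S(R)=S_{\hat b}$.

For a fixed $b$ and $K\ge1$,
$$\Pr(S_b>K)\le C_0e^{-c_0K}.\tag{9}$$
Indeed, $\nu=\#T_b$ has mean at most $CnR$ by (7). By Bernstein's inequality it is within $K\sqrt{nR}/2$ of its mean, except with probability $2e^{-cK}$. Given such a $\nu$, we have $K\sqrt{nR}/2\ge c\sqrt{K\nu}$, and (4) applied to $P(\cdot\mid T_b)$ gives (9).

A union bound over $b$ would cost a logarithm. We avoid it by proving two statements together.

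**Lemma 4.** *There is a constant $\alpha$ such that, for all $n$, $g\ge1$, $K\ge1$ and $R\ge1/n$,*
$$\Pr\big(\Omega(g)\not\subset B(\hat x,K^8g^2/n)\big)\le\alpha/K,\tag{10}$$
$$\Pr(\hat S(R)>K)\le Ce^{-cK}.\tag{11}$$

*Proof.* **Step 1.** Suppose (10) holds for a given $n$ and $\alpha$. We show that, for the same $n$,
$$\Pr(\hat S(R)>K)\le C_1(1+\alpha)e^{-c_1K},\tag{12}$$
with $C_1,c_1$ independent of $\alpha$. We may assume that $K$ is large enough for (9) to give $\Pr(S_b\le2K)\ge1/2$.

Fix $b$ and put $\mu=nP(T_b)$. Generate the sample from three independent ingredients: the count $\nu$, a sequence from $P(\cdot\mid T_b)$, and a sequence $w_1,w_2,\dots$ from $P(\cdot\mid T_b^c)$. The sample uses the first $\nu$ and $n-\nu$ terms, respectively. Define
$$M_b(x)=\#\{i\le n-\lceil\mu\rceil:e(w_i,x)>0\}+nP\big(z\in T_b,\ e(z,x)>0\big).$$
This function is independent of $S_b$. If $S_b\le2K$, then
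$$\sup_x|M(x)-M_b(x)|\le2S_b\sqrt{nR}+1\le\eta:=5K\sqrt{nR}.$$

Put $K'=e^{c_0K/(16d)}$ and $R'=(K')^8(4\eta)^2/n$. Let $E_b$ be the event that every $x$ with $M_b(x)\le\inf M_b+2\eta$ lies in $B(b,R'+R)$. If $E_b$ holds and $S_b\le2K$, then $\hat x$ lies in this ball. Independence and the separation of the net give
$$\sum_b\Pr(E_b)\le2\sum_b\Pr\big(\hat x\in B(b,R'+R)\big)\le C(R'/R)^d\le CK^{2d}e^{c_0K/2}.$$
Conversely, $E_b$ holds if $\hat b=b$, $S_b\le2K$ and $\Omega(4\eta)\subset B(\hat x,R')$. Using independence again,
$$\Pr(K<\hat S(R)\le2K)\le\frac{\alpha}{K'}+\sum_b\Pr(E_b)\Pr(S_b>K)\le\frac{\alpha}{K'}+CK^{2d}e^{-c_0K/2}.$$
Summing over $K,2K,4K,\dots$ proves (12).

**Step 2.** We prove (10) by induction on $n$, with constants $\alpha\ge K_0\ge3$ to be chosen. Put $R=K^8g^2/n$. The claim is trivial if $K\le K_0$ or $R>2$, and this covers $n=1$. Otherwise put $t=\lceil gK^2\rceil$. Then $t\le n/2$ and $t\le K\sqrt{nR}$. Let
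$$A(x)=\{z:-R\le e(z,x)\le0\}.$$
By (7), and by (8) applied with $R/2$, we have $cR\le P(A(x))\le CR$.

Define a second law $Q$ on samples of size $n$. Draw $n-t$ measurements from $P$ and find their minimizer $\hat x$. Add $t$ independent measurements from $P(\cdot\mid A(\hat x))$, and permute the sample at random. The added measurements cost nothing at $\hat x$, so it remains the first minimizer.

We first bound the density of $Q$. For a sample of size $n$, write $\nu=\#A(\hat x)$ and $a=P(A(\hat x))$. Since the minimizer is preserved, the added measurements must be among these $\nu$. Hence
$$\frac{dQ}{dP^n}\le\frac{\binom\nu t}{\binom nt a^t}\le\Big(\frac{\nu}{na}\Big)^t.$$
On the event $\mathcal G=\{\nu\le na+2K\sqrt{nR}\}$, this is at most $\exp(CKt/\sqrt{nR})\le e^{C/K}$.

Next, $A(\hat x)\subset T_{\hat b}$ and $(n-t)R\ge1$. So $\mathcal G$ holds if the first $n-t$ measurements have $\hat S(R)\le K$. The induction hypothesis and Step 1 give
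$$Q(\mathcal G^c)\le C_1(1+\alpha)e^{-c_1K}.$$

Finally, let $\mathcal I=\{\Omega(g)\subset B(\hat x,R)\}$. If $|x-\hat x|\ge R$, an added measurement has $e(z,x)>0$ with probability at least $c$, by (8). By (4), except with probability $C/\sqrt t\le C/K$, the added measurements raise $M$ by at least $ct/2$ at all such $x$ simultaneously. This exceeds $g$ if $K_0$ is large. Thus $Q(\mathcal I^c)\le C/K$.

Since $P^n(\mathcal I)\ge e^{-C/K}Q(\mathcal I\cap\mathcal G)$, we obtain
$$P^n(\mathcal I^c)\le C_2/K+C_1(1+\alpha)e^{-c_1K},$$
where $C_2$ is independent of $\alpha$. Enlarge $K_0$ so that $C_1Ke^{-c_1K}\le1/2$ for $K\ge K_0$. With $\alpha=\max(K_0,2C_2+1)$, the right side is at most $\alpha/K$. This proves (10), and (11) follows from Step 1. □

*Proof (Theorem 1).* We may condition on the scheme and assume $s\ge1$. Let $|\cdot|_H$ denote left Haar measure. For a fixed Borel set $B\subset V$, Condition 1(c) and Fubini's theorem give
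$$\Pr(H_j\in B)\le\frac1{|\Gamma|_H}\int\big|h_j(w)B^{-1}\big|_H\;\bar P^{|I_j|}(dw)\le C|B^{-1}|_H\le C\operatorname{vol}(B).\tag{13}$$

Let $\hat x_j$ be the first minimizer of $M$ after the measurements in $I_j$ have been removed. It is independent of $H_j$. It also lies in $\Omega(s)$, since the removed measurements contribute between $0$ and $s$ everywhere.

Put $R=K^8(g+s)^2/n$. Suppose that the conclusion of Lemma 2 holds, that $\Omega(g+s)\subset B(\hat x,R)$, and that $\operatorname{gap}\le g$. Then some $H_j$ equals $\rho x/k$ with $x\in\Omega(g)$. It therefore lies in $V$ and within $2\rho R/k$ of $\rho\hat x_j/k$. By independence and (13), this has probability at most $C(R/k)^d$ for each $j$. With $\xi=N(g+1)^{2d}/(nk)^d$, we get
$$\Pr(\operatorname{gap}\le g)\le\frac{Ck(g+\sqrt n)}n+\frac\alpha K+CK^{8d}\xi.$$
If $\xi\ge1$, then (3) is trivial. Otherwise take $K=\xi^{-1/(8d+1)}$. □

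## 4 Attaining the Bound

Write $X_n=O_P(a_n)$ if, for every $\delta>0$, there is a $K$ with $\Pr(X_n>Ka_n)\le\delta$ for all large $n$. Write $X_n=\Theta_P(a_n)$ if also $1/X_n=O_P(1/a_n)$. In this section $n\to\infty$ and
$$k=o(\sqrt n),\qquad (nk)^{d/3}\le N\le(nk)^d,\qquad G=\sqrt{nk}\,N^{-1/(2d)}.\tag{14}$$
Then $1\le G\le(nk)^{1/3}$ and $kG/n\to0$. So, for fixed $\delta>0$, Theorem 1 gives
$$\Pr(\operatorname{gap}+1\le\delta G)\le C\delta^{2d/(8d+1)}+o(1)\tag{15}$$
for every scheme with $O(N)$ hypotheses and bounded $s$.

### 4.1 A Matching Scheme

**Theorem 2.** *Under Condition 1 and (14), there is an $(N,0)$-scheme with $\operatorname{gap}+1=\Theta_P(G)$. Hence the order in (15) is optimal.*

Put $\hat\theta=\rho\hat x/k$. The following lemma shows that it suffices to get close to this point.

**Lemma 5.** *Under the same assumptions, for fixed $K\ge1$,*
$$\max_{|\theta-\hat\theta|\le KN^{-1/d}}L(\theta)-\min_DL=O_P(G).$$

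*Proof.* By Lemma 2, with probability tending to one, $\hat\theta$ is a global minimizer and $|\hat x|<1/2$. Put $R=KkN^{-1/d}/\rho$. Then $R\to0$ and $nR=KG^2/\rho\ge1$.

Let $|v|\le R$. A measurement outside $T_{\hat b}$ contributes equally at $\hat x$ and $\hat x\pm v$. By Lemma 1, the second derivatives of $x\mapsto P(e(z,x)>0)$ are at most $C/k$. Since $M(\hat x-v)\ge M(\hat x)$,
$$M(\hat x+v)-M(\hat x)\le M(\hat x+v)+M(\hat x-v)-2M(\hat x)\le4\hat S(R)\sqrt{nR}+CnR^2/k.$$
The first term is $O_P(G)$ by (11). The second is at most $CK^2G^4/(nk)\le CK^2G$. □

*Proof (Theorem 2).* Take $N$ fixed points that are $CN^{-1/d}$-dense in the compact set $\Gamma V$, for a left-invariant Riemannian metric. In the original frame, one of them is within $CN^{-1/d}$ of $\hat\theta$. Apply Lemma 5 and (15). □

### 4.2 Standard Solvers

**Condition 2.** *In Condition 1(b), $d/3<m\le d$, and any $j$ of the Jacobians have stacked rank at least $jd/m$.*

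Consider the noise-free sample $z_i^0=(u_i,F(u_i,0))$, $i=1,\dots,m$. By the implicit function theorem, every nearby sample has a unique local least-squares solution $H$ near $0$, which depends smoothly on the sample. We call an $m$-point solver *standard* if it commutes with changes of frame and has a bounded number of outputs, which include $H$ on these samples.

**Theorem 3.** *Assume Conditions 1 and 2 and let $k$ be fixed. Apply a standard solver to $N$ independent uniformly random $m$-subsets, where $(nk)^{d/3}\le N\le n^m$. Then*
$$\operatorname{gap}+1=\Theta_P\big(\sqrt n\,N^{-1/(2d)}\big).$$
*If it is applied to all $m$-subsets, then $\operatorname{gap}+1=\Theta_P(n^{(d-m)/(2d)})$.*

*Proof.* Constants may now depend on $k$. The lower bounds follow from (15). Using all subsets is at least as good as sampling $n^m$ of them. So, by Lemma 5, it suffices to show that sampling produces a hypothesis within $h=KN^{-1/d}$ of $\hat\theta$, with probability close to one for large $K$.

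Let $J$ be the stacked Jacobian. At the noise-free sample, $\partial H/\partial y_i=(J^TJ)^{-1}J_i^T$. The derivative with respect to $(y_i)_{i\in I}$ therefore has rank at least $|I|d/m$. Choose small disjoint product neighbourhoods $Z_i$ of $z_i^0$ on which $k\psi(z,0)\le1/2$. For independent $z_i\sim P(\cdot\mid Z_i)$, and all sufficiently small $|\theta|$ and $h$,
$$\Pr(H\in B(\theta,h))\ge ch^d,\qquad \Pr\big(H\in B(\theta,h)\mid z_i,\ i\notin I\big)\le Ch^{|I|d/m}.\tag{16}$$
To see this, condition on the $u$-components. The observations then have densities bounded above and below. By the inverse function theorem, $\lceil|I|d/m\rceil$ components of $H$ can be completed to coordinates for $(y_i)_{i\in I}$, uniformly in the other variables. This gives the upper bound. For $I=\{1,\dots,m\}$, and $u$-components close enough to $u_1,\dots,u_m$, these coordinates cover a fixed box about their noise-free value. This gives the lower bound. We take $\rho$ small enough that (16) applies whenever $|\theta|\le\rho$.

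Measurements in $Z_1\cup\dots\cup Z_m$ contribute nothing to $M$ on $\mathbb B$. Condition on which indices fall in each $Z_i$, and on all remaining measurements. This fixes $\hat\theta$ and leaves the measurements in the $Z_i$ independent. With probability tending to one, each $Z_i$ contains at least $cn$ of them.

Let $X$ count the tuples, with one measurement from each $Z_i$, for which $H\in B(\hat\theta,h)$. Then $\mathbb EX\ge cn^mh^d$. At most $Cn^{2m-j}$ pairs of tuples share exactly $j$ entries, so (16) gives
$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le C\sum_{j=1}^mn^{-j}h^{(m-j)d/m-d}=C\sum_{j=1}^m(nh^{d/m})^{-j}\le\frac CK.$$
By Chebyshev's inequality, $X\ge cn^mh^d$ except with probability $C/K$. In that case, all $N$ random subsets miss these tuples with probability at most $\exp(-cNh^d)=\exp(-cK^d)$. □

In Example 1 each Jacobian has rank 1, and in Example 2 each has rank 2. Both satisfy Condition 2, which gives the first two rows of Table 1.

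## 5 Application I: Triangulation

Let $D=\mathbb R^3$, and let $u=(\Pi,o)$ describe the camera $\Pi[I\mid-o]$, with $\Pi$ invertible. The prediction is the image of $\theta$, defined when $\theta$ is in front of the camera. Assume that $\theta_0$ is strictly in front of every camera in $U$, and that the centre $o$ has a uniformly bounded density given $\Pi$.

A change of frame translates the centres and leaves the image points alone. So Condition 1(c) follows from (2) and the bound on the density of $o$. The support contains two cameras whose rays to $\theta_0$ are not parallel. Each Jacobian has rank 2, with the ray direction as its kernel, so together they have rank 3. The intersection point of non-parallel rays depends continuously on the rays. Hence Conditions 1 and 2 hold with $m=2$.

The same continuity shows that the optimal two-view method [16], which is the baseline in [1], is a standard solver. Run on all pairs of views, it therefore loses $\Theta_P(n^{1/6})$ inliers. By Theorem 1, no other two-view solver with a bounded number of outputs achieves a smaller order.

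## 6 Application II: Stitching

Let $D=SO(3)$, let $u$ and $y$ be unit vectors, and put $F(u,\theta)=\theta u$ and $\gamma(u,y)=(u,\gamma y)$. A threshold on the chordal residual is equivalent to one on the angle. Assume that $U$ contains two non-parallel vectors.

Each Jacobian has rank 2, and its kernel consists of the infinitesimal rotations about $u$. Two non-parallel vectors determine the rotation continuously. The density of $y$ is bounded and the sphere has finite area. Thus Conditions 1 and 2 hold with $m=2$.

The two-point least-squares solver, run on all pairs, loses $\Theta_P(n^{1/6})$ inliers. For the loss (1) with $k=o(\sqrt n)$, any scheme of bounded subproblem size that finds the optimum with fixed positive probability needs $\Omega(k^3n^3)$ hypotheses. This matches the count in [1].

## 7 Application III: Homographies

Let $D=SL(3)$ act projectively, with $F(u,\theta)=\theta^{-1}u$ and $\gamma(u,y)=(\gamma u,y)$. Assume that $u$ has a bounded density in the plane and that $F(u,\theta_0)$ is finite on $U$. For small $\Gamma$, the transformed source points have bounded density and bounded support, so (2) gives Condition 1(c).

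The images of four points in general position are smooth local coordinates for the homography, and they determine it uniquely. So the stacked $8\times8$ Jacobian is invertible and any $j$ blocks have rank $2j$. Conditions 1 and 2 hold with $m=4$. The four-point solver, run on all samples, loses $\Theta_P(n^{1/4})$ inliers.

## 8 Concluding Discussion

For the model and losses considered here, the hypothesis count of [1] is optimal among non-adaptive schemes with bounded subproblems, and the cost of a smaller count is known throughout the range (14).

**Random sampling.** It is suggested in [1] that the KKT subproblems could be sampled when $d$ is large. Within the range of Theorem 3, this cannot improve the order of the gap over ordinary RANSAC with the same budget. It may improve the constants, which depend on the noise and the outlier rate.

**Adaptive methods.** Theorem 1 bounds the number of hypotheses in a scheme. It is not a bound on the running time of arbitrary algorithms, and it does not cover branch-and-bound, local optimization, or least-squares fits to large inlier sets as in [6]. The lower bounds for exhaustive sampling do cover guided sampling, since no rule for selecting minimal samples can beat trying them all.

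**Other models.** The reprojection error for planar motion in [1] does not have the form used in Section 2, and we make no claim about it. We also leave open the sharp trade-off for unequal steps and for $k$ of order $\sqrt n$ or larger.
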